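\documentclass[10pt]{article}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{On the Computational Complexity of\\ PnP Regularization using Kernel Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
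Plug-and-Play (PnP) reconstruction with a kernel denoiser minimizes a function that is known to be strongly convex for inpainting, deblurring, and superresolution. For $n$ pixels and strong convexity index $\mu$, standard iterative solvers take about $n\mu^{-1/2}$ operations. We show that the three problems behave quite differently. Inpainting, and deblurring with almost every blur, take $n^{1+o(1)}$ operations for any polynomially small $\mu$. So does deblurring with a uniform blur when $\mu\geqslant 1/n$. Superresolution takes about $n\mu^{-\tau}$ operations, where $\tau=(\omega-2)/(2\omega-2)<0.136$ and $\omega$ is the exponent of matrix multiplication. We prove that $\tau$ is optimal unless dense linear systems can be solved polynomially faster than by both conjugate gradients and fast elimination. The proof encodes an arbitrary dense system in the guide image of nonlocal means.
\end{abstract}

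\section{Introduction}

Denoisers are now a common way to supply prior information in image reconstruction \cite{sreehari,romano,hurault}. In the Plug-and-Play (PnP) method \cite{sreehari}, a denoiser takes the place of the proximal step of an iterative algorithm. The theory is most complete for linear denoisers, such as nonlocal means (NLM) \cite{buades} with weights computed from a fixed guide image. These are proximal operators of convex regularizers $\phi$ \cite{sreehari,teodoro,gavaskar}, so that PnP solves
\begin{equation}
\label{eq:f}
\min_{x\in\R^n}\ f(x),\qquad f(x)=\tfrac12\|Ax-b\|^2+\lambda\,\phi(x).
\end{equation}
Sinha and Chaudhury \cite{SC} proved that $f$ is strongly convex for inpainting, deblurring, and superresolution. Thus the reconstruction is unique and does not depend on the algorithm that finds it.

We ask what it costs to compute this reconstruction. The strong convexity index $\mu$ can be very small, since a denoiser that preserves edges must have tiny weights. Several PnP algorithms converge linearly \cite{SCfista,SKAC}, but their contraction factors are found to be close to one \cite{SKAC}. Accelerated gradient and Krylov methods (see \cite{NC} for the latter) need about $n\mu^{-1/2}$ operations, and nested dissection \cite{george,LRT} needs $n^{\omega/2}$. We know of no better bounds for deblurring or superresolution that hold for all weights.

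\textbf{Contributions}. We prove the following bounds, in which logarithmic factors are omitted, $\mu\geqslant n^{-O(1)}$, and
\begin{equation}
\label{eq:tau}
\tau=\frac{\omega-2}{2\omega-2}.
\end{equation}
\begin{center}
\begin{tabular}{lll}
\hline
problem & operations & \\
\hline
inpainting & $n$ & Corollary~\ref{cor:inp}\\
deblurring, almost every blur & $n^{1+o(1)}$ & Thm.~\ref{thm:deblur}\\
deblurring, separable blur with simple zeros & $n^{o(1)}(n+\sqrt{n/\mu})$ & Thm.~\ref{thm:deblur}\\
superresolution & $\min\{n\mu^{-\tau},\,n^{\omega/2}\}$ & Thm.~\ref{thm:upper}\\
\hline
\end{tabular}
\end{center}
We then match the last bound by a reduction (Thm.~\ref{thm:hard}). Take any subsampling factor, any NLM patch size, and any blur whose support contains a $2\times2$ block. Every dense $N\times N$ system with condition number $\kappa$ can be posed as an NLM superresolution problem with $n\approx N^2$ and $\mu\gtrsim(\kappa N)^{-2}$. Consequently, a smaller exponent than $\tau$ would improve on the known algorithms for general linear systems. This lower bound is conditional, whereas the upper bounds are unconditional.

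The main results are Thms.~\ref{thm:deblur} and \ref{thm:hard}. The bound for inpainting follows from Laplacian solvers \cite{ST,KS} once the pseudoinverse in $\phi$ is removed, and Thm.~\ref{thm:upper} balances two classical tools, nested dissection and overlapping domain decomposition \cite{TW}. The closest hardness results we know are those of Kyng and Zhang \cite{KZ}, who reduce general linear systems to truss, multicommodity, and total variation systems. Their graphs depend on the input, and condition numbers may grow by a polynomial. Here the grid and the forward operator are prescribed, and the exponent of the condition number has to be exact. Fine-grained hardness of dense systems is studied in \cite{BV}.

\textbf{Organization}. Sec.~\ref{sec:back} describes the model. The algorithms are in Sec.~\ref{sec:fast} and the lower bound is in Sec.~\ref{sec:hard}. Sec.~\ref{sec:ex} works through an example.

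\textbf{Notations}. Images are functions on the periodic grid $(\Z/\nu\Z)^2$, with $n=\nu^2$ and distances in the maximum norm. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2=x^\top Mx$, $e$ for the all-ones vector, and $\cR(W)$ for the range of $W$. The symbol $\asymp$ means equality up to constant factors (in the semidefinite order for matrices), and $\tO$ hides $\polylog n$ factors. An event has high probability if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice. Operations on real numbers have unit cost. Finally, $\omega\in(2,3]$ is any number such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. One can take $\omega<2.372$ \cite{alman}.

\section{Background}
\label{sec:back}

A \emph{kernel denoiser} is $W=D^{-1}K$, where $K$ is symmetric, positive semidefinite and irreducible, with entries in $[0,1]$, and $D=\diag(Ke)\succeq I$. Symmetric denoisers correspond to $D=I$. The standard example is NLM. For a guide image $g$, let $g_{(i)}$ be its $p\times p$ patch centered at pixel $i$, and set
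\begin{equation}
\label{eq:nlm}
K_{ij}=\Lambda(i-j)\exp\big(-\|g_{(i)}-g_{(j)}\|^2/h^2\big),
\end{equation}
where $\Lambda(u,v)=(1-|u|/w)_+(1-|v|/w)_+$ is the hat window of size $w\geqslant2$. This kernel has all the above properties \cite{sreehari,SKAC}.

For inpainting, $A$ selects a nonempty set of pixels. A \emph{blur} is a finitely supported $a\geqslant0$ on $\Z^2$ with sum one. It defines
\begin{equation}
\label{eq:A}
(Ax)(j)=\sum_i a(i-sj)\,x(i),
\end{equation}
which is deblurring for $s=1$ and superresolution for $s\geqslant2$. In each case $\|A\|\leqslant1$. We assume that $K_{ij}=0$ beyond distance $r$ and that $\supp a$ has diameter at most $r$. The blur, $r$, $s$ and $\lambda>0$ are fixed, and constants may depend on them. They never depend on the weights $K_{ij}$.

Let $W_0=D^{-1/2}KD^{-1/2}$, whose spectrum lies in $[0,1]$. The regularizer is $+\infty$ outside $\cR(W)$, and on $\cR(W)$ it equals $\phi(x)=\frac12x^\top D^{1/2}W_0^\dagger(I-W_0)D^{1/2}x$ \cite{gavaskar,SC}. Let $L=D-K$ be the graph Laplacian of $K$, and let $E=I-W$. Diagonalizing $W_0$ shows that, for $x=Wz$,
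\begin{equation}
\label{eq:phi}
x^\top Lx\ \leqslant\ 2\phi(x)=z^\top W^\top Lz\ \leqslant\ z^\top Lz,
\qquad
\|AEz\|^2\leqslant\|Ez\|_D^2\leqslant z^\top Lz .
\end{equation}
The strong convexity index of $f$ is the minimum of $\|Ax\|^2+2\lambda\phi(x)$ over $x\in\cR(W)$ with $\|x\|_D=1$. It is positive \cite{SC}, and testing with $e$ shows that it is at most one. From now on $\mu$ is any positive lower bound on the index, supplied to the algorithm.

\begin{definition}
An \emph{$\eps$-solution}, for $0<\eps\leqslant1/2$, is an image $x$ with $f(x)-\min f\leqslant\eps\|b\|^2$. A \emph{solver} for $X\succ0$ is a procedure that applies a symmetric matrix $P$ with $\frac12X^{-1}\preceq P\preceq2X^{-1}$.
\end{definition}

An $\eps$-solution lies within $\sqrt{2\eps/\mu}\,\|b\|$ of the minimizer. We will use two standard tools: Chebyshev iteration \cite{saad}, and sampling by leverage scores \cite{SS}, which follows from the matrix Chernoff bound \cite{tropp}.

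\begin{proposition}
\label{prop:cheb}
Suppose $\chi^{-1}X^{-1}\preceq P_0\preceq X^{-1}$ and $0<\delta<1$. Using $O(\sqrt\chi\log(2/\delta))$ products with $X$ and $P_0$, one can apply a symmetric $P$ with $(1-\delta)X^{-1}\preceq P\preceq(1+\delta)X^{-1}$.
\end{proposition}

\begin{proposition}
\label{prop:sample}
Let $X=I+\sum_iv_iv_i^*$ have order $n^{O(1)}$, and let $C$ be a large constant. Keep each $v_i$ independently with probability $\pi_i\geqslant\min\{1,C\log n\cdot v_i^*X^{-1}v_i\}$, and divide it by $\sqrt{\pi_i}$. With high probability, the matrix $\widetilde X$ formed in the same way from the kept vectors satisfies $\frac12X\preceq\widetilde X\preceq\frac32X$.
\end{proposition}

\section{Fast Solvers for PnP}
\label{sec:fast}

The Hessian of $f$ is dense and involves $W_0^\dagger$. We first show that it is enough to work with the sparse matrix
\[
M=A^\top\! A+\lambda L .
\]

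\begin{lemma}
\label{lem:sparse}
Let $\beta=1+1/\lambda$. Then $M\succeq(\mu/8\beta)I$. Given a solver for $M$, an $\eps$-solution can be computed with $O(\log(1/\eps))$ calls to it and $O(n\log(1/\eps))$ further operations.
\end{lemma}

\begin{proof}
For $z\in\R^n$, put $\sigma=\|AWz\|$ and $\rho^2=\lambda z^\top Lz$. By \eqref{eq:phi}, $\|AEz\|\leqslant\sqrt{\beta-1}\,\rho$. Hence $\sigma\leqslant\|Az\|+\sqrt{\beta-1}\,\rho\leqslant\sqrt\beta\,\|z\|_M$, and
\begin{equation}
\label{eq:energy}
\|AWz\|^2+2\lambda\phi(Wz)\leqslant\sigma^2+\rho^2\leqslant2\beta\|z\|_M^2 .
\end{equation}
Let $\|z\|_D=1$. If $\|z\|_M^2\leqslant\lambda/4$, then $\|Ez\|_D\leqslant1/2$ and $\|Wz\|_D\geqslant1/2$, so \eqref{eq:energy} gives $\mu\leqslant8\beta\|z\|_M^2$. Otherwise $\mu\leqslant1\leqslant4\beta\|z\|_M^2$. Since $D\succeq I$, the first claim follows.

Now let $S=A^\top\! AW+\lambda L$. By Cauchy--Schwarz and \eqref{eq:energy}, $u^\top Sz\leqslant\sqrt{2\beta}\,\|u\|_M\|z\|_M$ for all $u,z$. For a lower bound, take $u=Wz+Ez/\beta$ and put $\Delta=\sigma^2+\rho^2/\beta$. The matrix $W+E/\beta$ is a polynomial in $W$ with spectrum in $[1/\beta,1]$, so $\lambda u^\top Lz\geqslant\rho^2/\beta$ and $\lambda u^\top Lu\leqslant\rho^2$. Therefore
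\begin{gather*}
u^\top Sz\geqslant\sigma^2-\sigma\rho/\sqrt\beta+\rho^2/\beta\geqslant\Delta/2,\\
\|u\|_M^2\leqslant(\sigma+\rho/\sqrt\beta)^2+\rho^2\leqslant3\beta\Delta,\qquad
\|z\|_M^2\leqslant(\sigma+\sqrt\beta\rho)^2+\rho^2\leqslant3\beta^2\Delta .
\end{gather*}
Thus the singular values of $M^{-1/2}SM^{-1/2}$ lie in $[1/(6\beta^{3/2}),\sqrt{2\beta}]$. In particular, $z^*=S^{-1}A^\top b$ exists and $\|z^*\|_M=O(\|b\|)$.

The gradient of $z\mapsto f(Wz)$ is $W^\top(Sz-A^\top b)$. So $Wz^*$ minimizes $f$, and $f(Wz)-\min f\leqslant\beta\|z-z^*\|_M^2$ by \eqref{eq:energy}. If $P$ is the solver, the singular values of $P^{1/2}SP^{1/2}$ lie in $[1/(12\beta^{3/2}),\sqrt{8\beta}]$. Each step
\[
z\ \leftarrow\ z-\frac1{8\beta}\,PS^\top P\,(Sz-A^\top b)
\]
therefore reduces $\|z-z^*\|_{P^{-1}}$ by a constant factor. We start from $z=0$ and output $Wz$.
\end{proof}

\subsection{Inpainting}

\begin{corollary}
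\label{cor:inp}
For inpainting, an $\eps$-solution can be found with high probability in an expected $O(n\log^3n\log(1/\eps))$ operations.
\end{corollary}

\begin{proof}
Here $A^\top\! A$ is diagonal, so $M$ is obtained by deleting one row and column from the Laplacian of a connected graph with $n+1$ vertices and $O(n)$ edges. By \cite[Thm.~1.1]{KS}, such a Laplacian is approximated within factors $1/2$ and $3/2$, with high probability, by a Cholesky factorization computed in expected time $O(n\log^3n)$. This gives a solver for $M$, and Lemma~\ref{lem:sparse} applies.
\end{proof}

\subsection{Deblurring}

For deblurring, $M$ is no longer diagonally dominant. The Fourier basis diagonalizes $A^\top\! A$ but not $L$. The difficulty comes from the zeros of the transfer function $\hat a$ on $(\R/2\pi\Z)^2$.

\begin{definition}
A blur is of \emph{point type} if $|\hat a(\theta)|\asymp\dist(\theta,Z)$ for a finite set $Z$. It is of \emph{line type} if $|\hat a(\theta)|\asymp\dist(\theta_1,Z_1)\dist(\theta_2,Z_2)$ for finite sets $Z_1,Z_2$. The distance to the empty set is taken to be one.
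\end{definition}

A separable blur whose two factors have simple zeros is of line type. This includes all uniform rectangular blurs. Lebesgue-almost every blur on a given square of side at least two is of point type. Indeed, for $\theta\notin\{0,\pi\}^2$, the real-linear map $a\mapsto\hat a(\theta)$ is onto $\mathbb C$. By parametric transversality, for almost every $a$, all zeros of $\hat a$ outside these four points are nondegenerate. Also, for almost every $a$, none of the four points is a zero. Both properties are unaffected by normalizing $a$.

\begin{theorem}
\label{thm:deblur}
Consider deblurring with any kernel denoiser, and let $\mu\geqslant n^{-O(1)}$. With high probability, an $\eps$-solution can be computed in
\begin{enumerate}
\item $n^{1+o(1)}\log(1/\eps)$ operations, if the blur is of point type;
\item $n^{o(1)}\big(n+\sqrt{n/\mu}\big)\log(1/\eps)$ operations, if the blur is of line type.
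\end{enumerate}
\end{theorem}

We will rewrite $M$ as a sparse ridge regression in which few columns are long. The following general lemma solves such problems. The sum of the column norms also governs the number of steps of accelerated coordinate descent \cite{AQRY}, but there a step has to traverse a whole column. To avoid that cost, we combine recursive preconditioning \cite{ST} with row sampling, obtaining the probabilities by the homotopy of \cite{KLMMS}. Related multilevel schemes for dense matrices appear in \cite{DMY}.

\begin{lemma}
\label{lem:ridge}
Let $B\in\R^{m\times d}$ have $\polylog n$ nonzeros per row, with $m,d,\|B\|\leqslant n^{O(1)}$. Set aside any $\polylog n$ columns, and let $\Gamma$ be the sum of the norms of the others. With high probability, a solver for $I+B^\top B$ can be built and applied in $(m+d+\Gamma)\,n^{o(1)}$ operations.
\end{lemma}

\begin{proof}
We have $(I+B^\top B)^{-1}=I-B^\top(I+BB^\top)^{-1}B$. A relative error $\delta$ in the inner inverse changes the right side by at most $\delta$ in norm. Taking $\delta\leqslant1/(2+2\|B\|^2)$ in Proposition~\ref{prop:cheb}, we see that $O(\log n)$ calls to a solver for $I+BB^\top$ give one for $I+B^\top B$. The converse holds by symmetry.

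If $U$ holds the columns set aside and $P$ is a solver for $I+BB^\top-UU^\top$, then
\[
(P^{-1}+UU^\top)^{-1}=P-PU(I+U^\top PU)^{-1}U^\top P
\]
is a solver for $I+BB^\top$. So we may assume that no column is set aside. Let $R=2^{\sqrt{\log n}}$. We reduce the problem in two steps.

\emph{Removing columns.} Let $B_0$ consist of the columns of norm at most $R$. Let $B_1$ consist of the remaining columns, divided by $R$. Since the rows are sparse, Cauchy--Schwarz gives $\|B_0\|^2=\tO(R^2)$. Hence
\[
I+B_1B_1^\top\ \preceq\ I+BB^\top\ \preceq\ \tO(R^2)\,(I+B_1B_1^\top).
\]
By Proposition~\ref{prop:cheb} and the first paragraph, it suffices to make $\tO(R)$ products with $B$, $B_1$ and their transposes, and $\tO(R)$ calls to a solver for $I+B_1^\top B_1$. If $B_1$ is empty, we are done. Otherwise, its column norms exceed one and sum to at most $\Gamma/R$, so it has $d_1\leqslant\Gamma/R$ columns.

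\emph{Removing rows.} Let $X_t=I+t^2B_1^\top B_1$. For a power of two $t_0=n^{-O(1)}$ that is small enough, the identity is a solver for $X_{t_0}$. We double $t$ until $t=1$. Suppose $P$ is a solver for $X_{t/2}$. Then $P\asymp X_t^{-1}$, so each row $v^\top$ of $tB_1$ has score
\[
v^\top X_t^{-1}v\ \asymp\ v^\top PX_tPv=\|Pv\|^2+\|tB_1Pv\|^2 .
\]
Multiply the matrix obtained by stacking $P$ and $tB_1P$ on the left by a Gaussian matrix with $O(\log n)$ rows. This takes $O(\log n)$ calls to $P$. By the Johnson--Lindenstrauss lemma, it yields all scores up to constant factors in $\tO(m+d)$ further operations. The scores sum to at most $d_1$. So Proposition~\ref{prop:sample} gives a matrix $\widetilde B$ of $O(d_1\log n)$ rescaled rows with $\frac12X_t\preceq I+\widetilde B^\top\widetilde B\preceq\frac32X_t$. Comparing diagonal entries, each column of $\widetilde B$ is at most twice as long as that of $B_1$. We build a solver for $I+\widetilde B^\top\widetilde B$ recursively, and $O(1)$ calls to it give a solver for $X_t$.

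\emph{Cost.} At depth $j\geqslant1$, the column norms sum to at most $(2/R)^j\Gamma$, and the number of rows and columns is $m_j=\tO((2/R)^j\Gamma)$. The row sparsity does not increase. The recursion thus ends at depth $J=O(\sqrt{\log n})$. Put $m_0=m+d$. For some $Q=\polylog n$, the costs $T_j$ of applying and $T_j'$ of building a solver at depth $j$ satisfy
\[
T_j\leqslant RQ\,(m_j+T_{j+1}),\qquad T_j'\leqslant Q\,(m_j+T_{j+1}+T_{j+1}').
\]
The factor $R$ in the number of calls cancels against the decrease of $m_j$. Both costs are therefore at most $R\,Q^{O(J)}(m+d+\Gamma)$, and $R\,Q^{O(J)}=n^{o(1)}$. There are $n^{o(1)}$ randomized steps, so all succeed with high probability.
\end{proof}

We next build the columns, which are wave packets tuned to the zeros of $\hat a$.

\begin{lemma}
\label{lem:packets}
In the setting of Thm.~\ref{thm:deblur}, one can construct with high probability, in $\tO(n)$ operations, a real matrix $\Phi$ with $\polylog n$ nonzeros per row such that $\Phi\Phi^\top$ equals $(A^\top\! A+\mu I)^{-1}$ up to $\polylog n$ factors. For point type, the norms of all but $\polylog n$ columns sum to $\tO(n)$. For line type, the column norms sum to $\tO(n+\sqrt{n/\mu})$.
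\end{lemma}

\begin{proof}
Choose an integer $t=O(\log n)$ with $4^{1-t}\leqslant\mu/n$. A \emph{scale} is a power of two in $[1,2\mu^{-1/2}]$. For a scale $R$, let
\[
\psi_R(u)=\left|\frac{\sin(Ru/2)}{R\sin(u/2)}\right|^{2t}\leqslant1 .
\]
Then $\psi_1=1$, $\psi_R(u)\geqslant1/2$ for $|u|\leqslant1/(tR)$, and $\psi_R(u)\leqslant4^{-t}$ for $2\pi/R\leqslant|u|\leqslant\pi$. We use the following $O(\log^2n)$ \emph{bumps} $H^2\psi_{R_1}(\theta_1-\zeta_1)\,\psi_{R_2}(\theta_2-\zeta_2)$.
\begin{itemize}
\item For point type, $\zeta\in Z$, and $H=R_1=R_2$ is any scale.
\item For line type, $\zeta_k\in Z_k$, the scales $R_1,R_2$ are arbitrary, and $H=\min\{R_1R_2,\mu^{-1/2}\}$. If $Z_k$ is empty, we take $\zeta_k=0$ and $R_k=1$.
\end{itemize}
On the rectangle $|\theta_k-\zeta_k|\leqslant2\pi/R_k$, we have $|\hat a|^2+\mu=O(H^{-2})$. Outside it, the bump is at most $1/n$. So each bump is $O(1/(|\hat a|^2+\mu))$. Conversely, given $\theta$, take the nearest $\zeta$ and the largest admissible scales with $|\theta_k-\zeta_k|\leqslant1/(tR_k)$, using scale one where there is none. This bump is at least $H^2/4$ at $\theta$, and $H$ is at least a constant times $\min\{1/(t^2|\hat a(\theta)|),\mu^{-1/2}\}$. Hence one plus the sum of the bumps equals $1/(|\hat a|^2+\mu)$ up to $\polylog n$ factors. This is also true when there are no bumps, since then $|\hat a|\asymp1$.

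Fix a bump, and let $Y$ be the circulant matrix with this symbol. Then $Y=\sum_iv_iv_i^*$, where the $v_i$ are the $n$ translates of one vector. That vector is $H$ times the $t$-fold convolution of the uniform $R_1\times R_2$ filter, modulated to frequency $\zeta$ and periodized. Put $d=(1+\nu/R_1)(1+\nu/R_2)$. Each $v_i$ has at most $\min\{\nu,tR_1\}\min\{\nu,tR_2\}=O(t^2n/d)$ nonzeros. The rectangle contains $O(d)$ grid frequencies, so by translation invariance
\[
v_i^*(I+Y)^{-1}v_i=\tfrac1n\operatorname{tr}\big(Y(I+Y)^{-1}\big)=O(d/n).
\]
We apply Proposition~\ref{prop:sample} with equal probabilities $\min\{1,O(d\log n/n)\}$. With high probability, $O(d\log n)$ vectors are kept, and each pixel meets $\polylog n$ of them. Each kept vector $v$ has $vv^*\preceq\frac32(I+Y)$, so $\|v\|\leqslant2H$.

Let $\Phi$ consist of the identity and the real and imaginary parts of all kept vectors. Summing over the bumps and restricting to real images gives the claim about $\Phi\Phi^\top$. A bump contributes $\tO(Hd)$ to the sum of the column norms. For line type, $Hd\leqslant n+3\nu\mu^{-1/2}$. For point type, $Hd\leqslant4n$ if $H\leqslant\nu$, and the bumps with $H>\nu$ have $\polylog n$ columns in all.
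\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:deblur}]
Write $\lambda L=F^\top F$, where $F$ has one row with two nonzeros for each edge. It has $O(n)$ rows and $\|F\|=O(1)$. By Lemma~\ref{lem:sparse}, $M\asymp M+\mu I$. So, by Lemma~\ref{lem:packets}, $M^{-1}$ equals
\[
\big((\Phi\Phi^\top)^{-1}+F^\top F\big)^{-1}=\Phi\,(I+B^\top B)^{-1}\Phi^\top,\qquad B=F\Phi,
\]
up to $\polylog n$ factors. The rows of $B$ have $\polylog n$ nonzeros, and its columns are at most a constant times as long as those of $\Phi$. Lemma~\ref{lem:ridge} and Proposition~\ref{prop:cheb} give a solver for $M$ within the stated cost, and Lemma~\ref{lem:sparse} completes the proof.
\end{proof}

\subsection{Superresolution}

Subsampling makes $A$ vanish on a constant fraction of all directions, so the above method would need order $n$ columns of length $\mu^{-1/2}$. We rely instead on the geometry of the grid.

\begin{theorem}
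\label{thm:upper}
For every blur, every $s\geqslant1$, and every kernel denoiser, an $\eps$-solution can be computed deterministically in $O\big(\min\{n\mu^{-\tau},n^{\omega/2}\}\log n\log(1/\eps)\big)$ operations.
\end{theorem}

\begin{proof}
We recall nested dissection \cite{george,LRT} for the restriction of $M$ to a box of side $\ell$. Split the box by a cross of width $r$, recurse, and eliminate the crosses from the smallest upward. A cross of side $\ell'$ is then coupled to $O(\ell')$ remaining pixels, so its block elimination takes $O(\ell'^\omega)$ operations and stores $O(\ell'^2)$ numbers. The factorization thus costs $O(\ell^\omega)$, and each exact solve costs $O(\ell^2\log\ell)$. The same holds for the whole grid, with $\ell=\nu$.

Let $\ell=\max\{r,\lceil\mu^{-1/(2\omega-2)}\rceil\}$. If $\ell>\nu/8$, then $n^{\omega/2}=O(n\mu^{-\tau})$ and we factor $M$ itself. Otherwise, $n\mu^{-\tau}=O(n^{\omega/2})$. Take a mesh with spacings between $\ell$ and $2\ell$, and let $\chi_j$ be its bilinear hat functions. They sum to one, are $(2/\ell)$-Lipschitz, and are supported on boxes of side at most $4\ell$. We factor the restriction of $M$ to each box, at total cost $O(n\ell^{\omega-2})=O(n\mu^{-\tau})$. Let $P_0$ be the sum of the local inverses, extended by zero. Then \cite[Ch.~2]{TW}
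\[
x^\top P_0^{-1}x=\min\Big\{\sum_j\|x_j\|_M^2:\ x=\sum_jx_j,\ x_j\text{ supported in box }j\Big\}.
\]
We have $M=\sum_ccc^\top$, where $c^\top$ runs over the rows of $A$ and of the matrix $F$ above. Each $c$ meets $O(1)$ boxes, so $M\preceq O(1)P_0^{-1}$ by Cauchy--Schwarz. In the other direction, take $x_j=\chi_jx$. If $i_c$ is any pixel in the support of $c$, then
\[
|c^\top x_j|\leqslant\chi_j(i_c)\,|c^\top x|+(2r/\ell)\,|c|^\top|x| .
\]
We square this and sum over the $O(1)$ boxes that meet $c$, and then over $c$. With Lemma~\ref{lem:sparse}, we get
\[
x^\top P_0^{-1}x\leqslant2\|x\|_M^2+O(\ell^{-2})\|x\|^2=O\big(1+\ell^{-2}\mu^{-1}\big)\|x\|_M^2 .
\]
By Proposition~\ref{prop:cheb}, a solver for $M$ needs $O(1+\ell^{-1}\mu^{-1/2})=O(\mu^{-\tau})$ products with $P_0$, each costing $O(n\log n)$. We conclude by Lemma~\ref{lem:sparse}.
\end{proof}

Ordinary matrix multiplication already gives $\tau=1/4$. The bound $\omega\leqslant9/4$ announced in \cite{openai} would allow any $\tau>1/10$.

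\section{Hardness Analysis}
\label{sec:hard}

We now show where the exponent \eqref{eq:tau} comes from. By a \emph{dense system} with parameters $(N,\kappa)$, we mean $G\xi=c$, where $G\in\R^{N\times N}$ has singular values in $[1/\kappa,1]$ and $\|c\|=1$. Up to logarithms, conjugate gradients on the normal equations solve it in $N^2\kappa$ operations, and fast elimination in $N^\omega$. The two bounds meet at $\kappa=N^{\omega-2}$. To our knowledge, no algorithm improves on their minimum by a power of $N$ in the worst case.

\begin{theorem}
\label{thm:hard}
Fix a blur whose support contains a $2\times2$ block, a factor $s\geqslant2$, a patch size $p$, and $\lambda>0$. Fix also $\gamma\geqslant1$ and any sufficiently large window size $w$. Given $k$ dense systems with parameters $(N,\kappa)$, where $k,\kappa\leqslant N^\gamma$, one can construct in $\tO(n)$ operations a guide $g$, a bandwidth $h$, data $b$, and $\eps=N^{-O(1)}$ with the following properties.
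\begin{enumerate}
\item The superresolution problem with the NLM denoiser \eqref{eq:nlm} has $n=O(kN^2\log^2N)$ pixels and strong convexity index $\Omega\big((\kappa N\log N)^{-2}\big)$.
\item For each system, every $\eps$-solution holds, at $N$ prescribed pixels, a vector $\xi$ with $\|G\xi-c\|\leqslant N^{-\gamma}$.
\end{enumerate}
The image can be padded to a larger size without affecting the other conclusions.
\end{theorem}

The proof is in the Appendix. The guide has a bounded number of integer gray levels, and $h^{-2}=O(\log N)$.

The theorem shows that the first part of Thm.~\ref{thm:deblur} has no analogue for superresolution, unless all polynomially conditioned dense systems can be solved in $N^{2+o(1)}$ operations. It also matches Thm.~\ref{thm:upper} throughout its range. For $\mu=n^{-t}$, the bound in that theorem is $n^{1+\tau t}$ up to $t=\omega-1$, where it reaches its final value $n^{\omega/2}$.

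\begin{corollary}
\label{cor:hard}
In the setting of Thm.~\ref{thm:hard}, let $0<t\leqslant\omega-1$ and $\delta>0$. Suppose that $\eps$-solutions of all NLM superresolution problems with index at least $n^{-t}$ can be computed in $O(n^{1+\tau t-\delta}\log(1/\eps))$ operations. Then, for some $\delta'>0$, any $k=\lceil N^{(2\omega-2)/t-2}\rceil$ dense systems with parameters $(N,N^{\omega-2})$ can be solved to any inverse polynomial accuracy in $O(N^{\omega-\delta'})$ operations per system.
\end{corollary}

\begin{proof}
Thm.~\ref{thm:hard} gives $1/\mu=\tO(N^{2\omega-2})$. After padding, $\mu\geqslant n^{-t}$ and $N^2\leqslant n=\tO(kN^2)=\tO(N^{(2\omega-2)/t})$. Then $n^{\tau t}=\tO(N^{\omega-2})$, so the total cost is $\tO(kN^2+kN^{\omega-2\delta})$.
\end{proof}

For $t=\omega-1$ we have $k=1$. Thus an algorithm with cost $n^{1+o(1)}\mu^{-\tau'}\log(1/\eps)$, for any $\tau'<\tau$, would beat both conjugate gradients and fast elimination on a single dense system.

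\section{An Example}
\label{sec:ex}

Consider the $7\times7$ uniform blur used in the experiments of \cite{SC}, with a denoiser for which $\mu=1/n$. The usual iterative bound is $n^{3/2}$, and nested dissection gives $n^{1.186}$. Thm.~\ref{thm:deblur} reduces this to $n^{1+o(1)}$. If the blurred image is also subsampled, Thm.~\ref{thm:upper} gives $n^{1+\tau}\leqslant n^{1.136}$, and Corollary~\ref{cor:hard} with $t=1$ ties any further improvement to dense linear algebra.

The cause is easiest to see for $2\times2$ averaging with $s=2$ and $p=1$. For small $h$, the regularizer forces nearby pixels with the same guide value to be equal, and almost ignores other pairs. Each guide value thus acts as one unknown. A block with three such values and one background pixel is measured as $(u+v+v')/4$. So the guide can impose equations in three unknowns of its choice, while $A$ stays fixed.

\section{Conclusion}

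Strong convexity holds alike for inpainting, deblurring, and superresolution, but a small index has different consequences for them. We obtained almost linear algorithms for inpainting and for broad classes of blurs. For superresolution, we found the exponent of $\mu$ in the cost, conditionally on the optimality of the known methods for dense systems. Our results are asymptotic and assume exact arithmetic, and we have not tested the algorithms numerically. For deblurring with curved or multiple zeros, such as defocus blur, Thm.~\ref{thm:upper} applies, but we do not know whether it is optimal.

\section{Appendix}

We prove Thm.~\ref{thm:hard} in three parts. We first lay out a dense system in the plane, then find one equation inside the null space of $A$, and finally draw the guide.

\subsection{A planar form of a dense system}

Fix nonzero reals $\alpha_1,\alpha_2,\alpha_3$. A \emph{planar system} $Ty=d$ is a set of equations $\alpha_1y_1+\alpha_2y_2+\alpha_3y_3=d_0$, in which each of the three \emph{slots} holds a variable or is empty, such that:
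\begin{itemize}
\item the equations occupy distinct sites of a square grid, and those sharing a variable are at distance $O(1)$;
\item a variable always occupies the same slot, and two equations share at most one variable.
\end{itemize}

Choose $q=O(\log N)$ with $N2^{-q}\leqslant N^{-\gamma}/(4\kappa)$. Round the entries of $G$ to multiples of $2^{-q}$ in $(-1,1)$, with error at most $2^{-q}$. The result $\widehat G$ has singular values in $[1/(2\kappa),2]$, and $\xi^\circ=\widehat G^{-1}c$ satisfies $\|G\xi^\circ-c\|\leqslant N^{-\gamma}/2$. It thus suffices to find $\xi^\circ$ within $N^{-\gamma}/2$.

The layout below is a crossbar for matrix-vector multiplication, in the spirit of systolic arrays \cite{KL}. What we need from it is that the condition number grows by a factor of only $Nq$.

\begin{lemma}
\label{lem:planar}
One can construct in $O(N^2q)$ operations a planar system $Ty=d$ on a grid of side $O(Nq)$, with $\|d\|=|\alpha_1|$, that has a solution containing $\xi^\circ$ and satisfies $\|y\|=O(\kappa Nq)\|Ty\|$ for all $y$.
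\end{lemma}

\begin{proof}
Index the sites by $(m,j)$, where $m=(i-1)q+l$, $1\leqslant l\leqslant q$, and $1\leqslant i,j\leqslant N$. Write $\widehat G_{ij}=\sum_{l}\epsilon_{mj}2^{l-1-q}$ with $\epsilon_{mj}\in\{0,\pm1\}$. We impose
\begin{align*}
&u_{mj}-u_{m-1,j}=0\quad(m>1), &&\sigma_{ij}-\sigma_{i,j-1}-v_{iq,j}=0,\\
&v'_{mj}-v_{mj}-v_{mj}=0, &&\sigma_{iN}=c_i,\\
&v'_{mj}-v_{m-1,j}-\epsilon_{mj}u_{mj}=0,
\end{align*}
omitting $v_{m-1,j}$ when $l=1$, and omitting $\sigma_{i0}$. The equations on the left sit at $(m,j)$, and those on the right at $(iq,j)$ and $(iq,N)$. They are solved by $u_{mj}=\xi^\circ_j$, for then $v_{iq,j}=\widehat G_{ij}\xi_j^\circ$ by Horner's rule and the $\sigma_{ij}$ are partial row sums.

Now assign arbitrary values to the variables, and let $\rho$ be the norm of the vector of left sides. Let $u_m,\sigma_j\in\R^N$ have entries $u_{mj}$ and $\sigma_{ij}$. Then $\sum_{m>1}\|u_m-u_{m-1}\|\leqslant\sqrt{Nq}\,\rho$. The quantity
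\[
\Delta_{ij}=\sigma_{ij}-\sigma_{i,j-1}-\widehat G_{ij}u_{iq,j}
\]
is a combination, with coefficients in $[-1,1]$, of at most $4q$ left sides belonging to the pair $(i,j)$. Hence $\sum_{ij}\Delta_{ij}^2\leqslant4q\rho^2$. Let $\Pi_j$ project onto the first $j$ coordinates, and $\Pi'_m$ onto the coordinates $i$ with $iq\geqslant m$. Summing over the columns up to $j$ gives
\[
\sigma_j=\widehat G\,\Pi_ju_1+\sum_{m>1}\Pi'_m\widehat G\,\Pi_j(u_m-u_{m-1})+\sum_{j'\leqslant j}\Delta_{\cdot j'} .
\]
Thus $\|\sigma_j-\widehat G\Pi_ju_1\|\leqslant4\sqrt{Nq}\,\rho$. Since $\|\sigma_N\|\leqslant\rho$, we get $\|u_1\|\leqslant10\kappa\sqrt{Nq}\,\rho$. So each of the $O(Nq)$ vectors $u_m$ and $\sigma_j$ has norm $O(\kappa\sqrt{Nq}\,\rho)$, and $\|u\|+\|\sigma\|=O(\kappa Nq\rho)$. The remaining variables obey $2\|v\|\leqslant\|v\|+\|u\|+2\rho$ and $\|v'\|\leqslant2\|v\|+\rho$. This proves the norm bound for these equations.

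Up to sign, each equation reads $y_1-y_2-y_3=d_0$, where terms may be absent and the variable $y_1$ differs from the other two. Using two new variables $z_2,z_3$, we replace it by
\[
\alpha_1y_2+\alpha_2z_2=0,\qquad \alpha_1y_3+\alpha_3z_3=0,\qquad \alpha_1y_1+\alpha_2z_2+\alpha_3z_3=\alpha_1d_0 .
\]
The last left side minus the first two is $\alpha_1(y_1-y_2-y_3)$, and the first two control $z_2$ and $z_3$. As each variable occurs $O(1)$ times, the norm bound changes by a constant factor. All old variables now occupy slot one, and no two equations share two variables. Refining the grid by a constant factor gives each equation its own site.
\end{proof}

For $k$ systems, we place the $k$ planar systems side by side in a square. The norm bound is unchanged, and $\|d\|=|\alpha_1|\sqrt k$.

\subsection{An equation in the null space}

Consider \eqref{eq:A} on all of $\Z^2$. Let $\cN$ be the space of finitely supported $x$ with $Ax=0$, and $\cN_U$ the subspace supported in $U$.

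\begin{lemma}
\label{lem:gadget}
There are a finite set $U$, three distinct \emph{terminals} $i_1,i_2,i_3\in U$ that do not all lie in one row or one column, and nonzero $\alpha_1,\alpha_2,\alpha_3$, such that $x\mapsto(x(i_1),x(i_2),x(i_3))$ is a bijection from $\cN_U$ onto the plane $\alpha_1y_1+\alpha_2y_2+\alpha_3y_3=0$.
\end{lemma}

\begin{proof}
Call a nonzero finitely supported $\alpha$ a \emph{relation} if it is orthogonal to $\cN$. The blur $a$ is one. Let $\alpha$ be a relation of minimal support.

We claim that $\supp\alpha$ meets every coset of $s\Z^2$ that $\supp a$ meets. For each coset representative $u$, form the Laurent polynomials in two variables
\[
a_u=\sum_ja(u+sj)z^{-j},\qquad \alpha_u=\sum_j\alpha(u+sj)z^{-j},\qquad x_u=\sum_jx(u+sj)z^{j}.
\]
Then $Ax=0$ means $\sum_ua_ux_u=0$, and $\langle\alpha,x\rangle$ is the constant term of $\sum_u\alpha_ux_u$. For $u\ne v$ and any $j$, the image with $x_u=z^ja_v$, $x_v=-z^ja_u$ and no other components lies in $\cN$. Hence $\alpha_ua_v=\alpha_va_u$. Choosing $v$ with $\alpha_v\neq0$, we see that $a_u\neq0$ implies $\alpha_u\ne0$, as claimed.

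Since $\supp a$ contains a $2\times2$ block, we can pick $i_1,i_2,i_3\in\supp\alpha$ with $i_2-i_1\equiv(1,0)$ and $i_3-i_1\equiv(0,1)$ modulo $s$. They are distinct and not all in one row or column. Let $\alpha_1,\alpha_2,\alpha_3$ be the values of $\alpha$ there, and let $U_0$ be the rest of $\supp\alpha$.

By minimality, every relation supported in $\supp\alpha$ is a multiple of $\alpha$. So the restriction of $\cN$ to $\supp\alpha$ is the whole hyperplane orthogonal to $\alpha$. The elements of $\cN$ that vanish on $U_0$ therefore map onto exactly the stated plane. Let $U$ be a minimal finite set, containing the terminals and disjoint from $U_0$, for which $\cN_U$ maps onto the plane. If a nonzero $x\in\cN_U$ vanished at the terminals, we could remove one pixel of its support from $U$ by subtracting multiples of $x$. So the map is injective.
\end{proof}

Let $Q_i$ be the $p\times p$ square centered at $i$, and write $Q^l=Q_{i_l}$. The squares of the terminals may overlap. However, for $\{l,l',l''\}=\{1,2,3\}$,
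\begin{equation}
\label{eq:squares}
Q_i\not\subset Q^l\cup(Q^{l'}\cap Q^{l''})\qquad\text{whenever } i\ne i_l .
\end{equation}
Suppose otherwise, so that the rectangle $Q^{l'}\cap Q^{l''}$ contains $Q_i\setminus Q^l$. If $i$ and $i_l$ differ in both coordinates, this set contains a full row and a full column of $Q_i$, which forces $i_{l'}=i_{l''}$. If they lie in one row, it contains a full column of $Q_i$, which puts all three terminals in that row. The case of one column is symmetric. This proves \eqref{eq:squares}. Taking $i=i_{l'}$, we see that each of $Q^1,Q^2,Q^3$ has a pixel lying in neither of the others.

\subsection{Proof of Theorem~\ref{thm:hard}}

Take the planar system $Ty=d$ with the coefficients of Lemma~\ref{lem:gadget}, and let $y^\circ$ be its solution. Replace each site by a square \emph{tile} of pixels, whose side is a large constant multiple of $s$. Sites without an equation, including any padding, get tiles on which $g=0$.

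\emph{The guide.} In the tile of an equation, place a translate of $U$ by an element of $s\Z^2$, and call $V=\bigcup_{i\in U}Q_i$ the \emph{core}. Give every variable and every equation a name, and give each empty slot a new dummy name. Label each pixel of the core by its position in $V$, together with
\begin{itemize}
\item nothing else, if it lies in at least two of $Q^1,Q^2,Q^3$;
\item the name in slot $l$, if it lies in $Q^l$ only;
\item the name of the equation, if it lies in none of them.
\end{itemize}
Distinct labels are represented by distinct positive integer gray levels. The pixels of $U$, except the terminals of empty slots, are called \emph{free}.

For each pixel $i$ that is not free and has $Q_i\cap V\neq\emptyset$, paste $s^2$ \emph{copies} of the patch $g_{(i)}$ elsewhere in the tile, one centered in each coset of $s\Z^2$. Set $g=0$ everywhere else. Call a pixel \emph{blank} if its patch is zero. We keep the core and the copies farther from each other, and from the tile boundary, than $2p$ plus the diameter of the blur. We also leave room in each tile for a measurement that sees only blank pixels. We use the same layout for all tiles with the same set of empty slots.

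Let $w$ be at least twice the largest distance between two pixels in one tile, or in tiles that share a variable. Then $\Lambda\geqslant1/4$ for such pairs. Call two pixels \emph{tied} if they are less than $w$ apart and have equal patches. Only names at distance $O(w)$ are ever compared, so names can be reused periodically and $O(1)$ gray levels suffice.

\emph{The ties.} We claim that terminals holding the same variable are tied, and that a free pixel has no other ties. The first part holds because the patch at $i_l$ depends only on $l$ and the name in slot $l$.

For the second part, consider two tied pixels whose squares lie inside cores. By the position labels, they have the same position $i$ in two different cores. If $i=i_l$, the patch shows the name in slot $l$. The two names agree, so they are not dummies, and both pixels are free terminals holding one variable. If $i$ is not a terminal, \eqref{eq:squares} shows that the patch contains the name of the equation or the names in two slots. This is impossible, since different equations share at most one variable. Finally, the patch of a free pixel has no zero entry. The only other pixels with this property are centers of copies, and these repeat the patch of a pixel that is not free. By the cases just treated, such a patch differs from that of every nearby free pixel. This proves the claim.

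Let $L_0$ be the Laplacian of the tied pairs, with their weights from \eqref{eq:nlm}, and put $\eta=e^{-1/h^2}$. Since the gray levels are integers and $\Lambda$ has sum $w^2$,
\begin{equation}
\label{eq:L0}
L_0\preceq L\preceq L_0+2\eta w^2I,\qquad D\preceq w^2I .
\end{equation}
Let $\cE(x)=\|Ax\|^2+\lambda x^\top L_0x$, which does not depend on $h$.

\emph{One tile.} Let $\cE_0$ be the part of $\cE$ coming from the measurements and tied pairs that lie inside a given tile. Suppose $\cE_0(x)=0$. The blank pixels of the tile share one value, which is zero because of the measurement that sees only them.

Next, consider the $s^2$ copies of one patch. The pixels whose squares meet a copy are tied to the corresponding pixels of the other copies. So $x$ shows the same finitely supported pattern $v$ around every copy. Each measurement that meets this pattern sees only blank pixels elsewhere. As the copies cover all cosets, the correlation of $a$ with $v$ vanishes at every shift in $\Z^2$. A product of nonzero Laurent polynomials is nonzero, so $v=0$. Hence $x$ also vanishes at the pixel whose patch was copied, which is tied to the centers of the copies.

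Thus $x$ vanishes at all pixels of the tile that are not free, and its restriction to the tile lies in $\cN_U$. By Lemma~\ref{lem:gadget}, $\sum_l\alpha_lx(i_l)=0$, where $l$ runs over the nonempty slots. Moreover, $x$ vanishes on the tile if it vanishes at these terminals. A quadratic form that vanishes on the null space of another, both being positive semidefinite, is bounded by a multiple of it. There are finitely many forms $\cE_0$ up to translation, so for all $x$,
\begin{equation}
\label{eq:tile}
\Big(\sum_l\alpha_lx(i_l)\Big)^2=O(\cE_0(x)),\qquad
\sum_{i\in\text{tile}}x(i)^2=O\Big(\cE_0(x)+\sum_lx(i_l)^2\Big).
\end{equation}
For a tile without an equation, the sums over $l$ are empty.

\emph{Strong convexity.} Given $x$, define $y$ by reading each variable at one chosen terminal. Every other terminal of that variable is tied to the chosen one, with weight at least $1/4$. Summing \eqref{eq:tile} over the tiles therefore gives $\|Ty\|^2=O(\cE(x))$ and $\|x\|^2=O(\cE(x)+\|y\|^2)$. By Lemma~\ref{lem:planar},
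\begin{equation}
\label{eq:coercive}
\|x\|^2\leqslant\Gamma\,\cE(x)\quad\text{for all }x,\qquad\Gamma=O\big((\kappa Nq)^2\big).
\end{equation}
With \eqref{eq:phi} and \eqref{eq:L0}, this shows that the strong convexity index is at least $1/(w^2\Gamma)$, for every $h$. There are $O(kN^2q^2)$ tiles, so the first assertion follows.

\emph{Decoding.} Let $x^1$ equal $d_0/\alpha_1$ at the first terminal of each equation, where $d_0$ is its right side, and zero elsewhere. Put $b=Ax^1$, so that $\|b\|^2\leqslant k$. By Lemma~\ref{lem:gadget}, we can add to $x^1$ an element of $\cN_U$ in each core to obtain an image $x^\circ$ whose terminals carry $y^\circ$, with zero in the empty slots. This image is used only in the analysis. It satisfies $Ax^\circ=b$ and is supported on free pixels. By the claim about ties, $L_0x^\circ=0$.

Now \eqref{eq:coercive} gives $\|x^\circ\|^2\leqslant\Gamma k$. By \eqref{eq:phi} and \eqref{eq:L0},
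\[
\min f\leqslant f(Wx^\circ)\leqslant\tfrac12(1+\lambda)\,x^{\circ\top}Lx^\circ\leqslant(1+\lambda)\,\eta w^2\Gamma k .
\]
For any $\eps$-solution $x$, we have $\cE(x-x^\circ)=\|Ax-b\|^2+\lambda x^\top L_0x\leqslant2f(x)$, again by \eqref{eq:phi}. Hence
\[
\|x-x^\circ\|^2\leqslant2\Gamma k\big(\eps+(1+\lambda)\,\eta w^2\Gamma\big).
\]
Since $\Gamma,k\leqslant N^{O(1)}$, we can choose $\eps,\eta=N^{-O(1)}$ so that $\|x-x^\circ\|\leqslant N^{-\gamma}/2$. The chosen terminals of the variables $u_{1j}$ then give each $\xi^\circ$ to the required accuracy. \qed

\end{document}
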